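\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Huz}{H^{1}_{0}(\Omega)}
\newcommand{\Hm}{H^{-1}(\Omega)}
\newcommand{\Ld}{L^{2}(\Omega)}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{\textbf{A direct proof of the optimality system for\\ unilateral obstacle control with a source term}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Ghanem's necessary optimality conditions for an elliptic obstacle problem in which the control is the obstacle, ranging over all of $H^2\cap H^1_0$. The complementarity and sign conditions come from moving the obstacle in three explicit directions. Neither penalization nor differentiability of the control-to-state operator is needed. The system is proved on every bounded Lipschitz domain, with two misprinted signs corrected. The assertion $\Delta\varphi^*\in H^1_0$ on the optimal obstacle is proved under $H^2$-regularity of the Dirichlet Laplacian, which the original paper takes for granted. Examples show that the statement is false without these amendments.
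\end{abstract}

\noindent{\small\textbf{AMS Classification:} 49K20, 49J40, 35R35.}

\section{Introduction}

In an obstacle control problem, one chooses the obstacle of a variational inequality so that the solution comes close to a prescribed profile. The solution is a Lipschitz function of the obstacle, but in general not a differentiable one. The usual construction of an adjoint state therefore does not apply.

Problems of this kind were studied by Adams, Lenhart and Yong \cite{ALY}, by Bergounioux and Lenhart \cite{BL}, and by Ito and Kunisch \cite{IK}. Ghanem \cite{Gh} considers $H^2$ obstacles, a source term and a possibly nonsymmetric operator. The main result, \cite[Theorem 4.3]{Gh}, is an optimality system whose multiplier is both a measure and an element of $H^{-1}$. Its proof follows the penalization method of Barbu \cite{Ba} (see \cite{AW} for a recent treatment). The inequality is replaced by semilinear equations, the approximate states and controls are shown to converge, and the approximate problems are differentiated. The resulting multipliers are then estimated, and one passes to the limit in each relation.

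A second method is due to Mignot \cite{Mi}; see also Mignot and Puel \cite{MP} and the concise version of Wachsmuth \cite[Theorem 6.1]{Wa}. It can be adapted to the present problem by subtracting the obstacle from the state, and it yields the finer conditions known as strong stationarity. It rests on a differentiability theorem: the cone of nonnegative functions is polyhedric, and hence the state has directional derivatives, which solve a variational inequality on the critical cone. We borrow two ideas from this method. One is to construct the multiplier from a Lipschitz bound and a density argument. The other is to test in directions where the response of the state is explicit.

The point of this paper is that Ghanem's system needs neither the approximation nor the differentiability theorem. The two complementarity relations come from two segments of obstacles along which the state is exactly affine. The sign condition between the multiplier $\mu^*$ and the adjoint state $p^*$ comes from the single direction $A^{-1}\mu^*-p^*$, where $A$ is the elliptic operator, by completing a square. This step, which we have not found in the literature, takes the place of polyhedricity and of the linearized inequality. No weak limit is taken anywhere, and the only result quoted about variational inequalities is their unique solvability.

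As in \cite[Section 4]{Gh}, there are no constraints on the control. Our statement differs from the one printed in the arXiv version of \cite{Gh} in two respects. Two signs are corrected. Also, the $H^2$-regularity that is used there without comment is made an explicit hypothesis, needed only for the assertion $\Delta\varphi^*\in\Huz$. Remark \ref{rem:ex} shows that the printed statement fails on each of these points.

Section 2 fixes the problem and the assumptions. Section 3 proves the estimates on the state and constructs the multiplier. Section 4 derives the optimality system.

\section{Optimal control problem}

Let $\Omega\subset\mathbb{R}^n$ be a bounded open set with Lipschitz boundary. We write $\|\cdot\|$ for the norm of $\Huz$, $(\cdot,\cdot)$ for the inner product of $\Ld$, and $\langle\cdot,\cdot\rangle$ for the pairing of $\Hm$ with $\Huz$. The space of test functions is $\mathscr{D}(\Omega)$, and $\mathcal{M}(\Omega)$ is the space of finite regular signed measures on $\Omega$. Let
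\[
a(u,v):=\int_\Omega\Big(\sum_{i,j=1}^n a_{ij}\,\partial_iu\,\partial_jv+\sum_{i=1}^n a_i\,(\partial_iu)\,v+a_0\,uv\Big)\,dx .
\]
As in \cite{Gh}, we assume that for some $m,M>0$ and all $u,v\in\Huz$,
\begin{equation}\tag{\textbf{H}}\label{H}
\begin{gathered}
a_{ij}\in\mathcal{C}^{0,1}(\bar\Omega),\qquad a_i,a_0\in L^\infty(\Omega),\qquad a_0\ge0,\\
|a(u,v)|\le M\|u\|\,\|v\|,\qquad a(v,v)\ge m\|v\|^2 .
\end{gathered}
\end{equation}
Put $a^*(u,v):=a(v,u)$, $\langle Au,v\rangle:=a(u,v)$ and $\langle A^*u,v\rangle:=a^*(u,v)$. By the Lax--Milgram theorem, $A$ and $A^*$ are isomorphisms from $\Huz$ onto $\Hm$.

If $w\in\Huz$ and $c\ge0$ is a constant, then $e:=(w-c)^+$ belongs to $\Huz$ and $\nabla e=\mathbf{1}_{\{w>c\}}\nabla w$. Hence
\begin{equation}\label{trunc}
a(w,e)=a(e,e)+c\int_\Omega a_0e\,dx\ge m\|e\|^2 .
\end{equation}

Fix $f\in\Ld$. For an obstacle $\varphi\in\Huz$, let $\mathcal{K}(\varphi):=\{v\in\Huz\mid v\ge\varphi\text{ a.e.}\}$. This set is nonempty, closed and convex. By Stampacchia's theorem \cite[Chapter II, Theorem 2.1]{KS}, there is a unique $y=:\cT(\varphi)$ in $\mathcal{K}(\varphi)$ such that
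\begin{equation}\label{VI}
a(y,v-y)\ge(f,v-y)\qquad\forall v\in\mathcal{K}(\varphi).
\end{equation}
In terms of the \emph{gap} $u:=y-\varphi$ and the \emph{reaction} $\xi:=f-Ay\in\Hm$, we have $y=\cT(\varphi)$ if and only if
\begin{equation}\label{comp}
u\ge0,\qquad \xi\le0,\qquad\langle\xi,u\rangle=0 .
\end{equation}
Indeed, \eqref{VI} says that $\langle\xi,v\rangle\le\langle\xi,u\rangle$ for all $v\ge0$ in $\Huz$, and these $v$ form a cone containing $u$. It follows from \eqref{comp} that
\begin{equation}\label{face}
\langle\xi,v\rangle=0\quad\text{if $v\in\Huz$ and $0\le v\le ku$ for some constant $k$.}
\end{equation}

Given $z\in\Ld$ and $\nu>0$, and with $\cU:=H^2(\Omega)\cap\Huz$, the control problem is
\begin{equation}\tag{$\mathcal{P}$}\label{P}
\min\Big\{J(\varphi):=\tfrac12\|\cT(\varphi)-z\|_{\Ld}^2+\tfrac\nu2\|\Delta\varphi\|_{\Ld}^2,\quad\varphi\in\cU\Big\}.
\end{equation}
The admissible set is the whole of $\cU$, as in the main theorem of \cite{Gh} (see Corollary 3.4 and Remark 4.1 there).

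For the boundary values of $\Delta\varphi^*$ we shall use the $H^2$-regularity of the Dirichlet Laplacian,
\begin{equation}\tag{\textbf{R}}\label{R}
\Delta(\cU)=\Ld .
\end{equation}
This holds if $\Omega$ is convex or of class $\mathcal{C}^{1,1}$ \cite[Chapters 2 and 3]{Gr}. It is the case $A=-\Delta$ of the implication $Ay\in\Ld\Rightarrow y\in H^2(\Omega)$, used in \cite[Corollaries 3.1 and 4.1]{Gh}.

\section{Variations of the obstacle}

\subsection{Estimates for the operator $\mathcal{T}$}

The two lemmas of this subsection are classical. The second is a form of the Lewy--Stampacchia inequality \cite{LS}; see also \cite{Gu}. We include their proofs.

\begin{lem}\label{lem:T}
Let $\varphi,h\in\Huz$ and $w:=\cT(\varphi+h)-\cT(\varphi)$. Then
\begin{equation}\label{mono}
a(w,w)\le a(w,h),\qquad\text{and hence}\qquad\|w\|\le\tfrac Mm\|h\| .
\end{equation}
If $h$ is bounded, then also
\begin{equation}\label{sup}
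\|w\|_{L^\infty(\Omega)}\le\|h\|_{L^\infty(\Omega)} .
\end{equation}
\end{lem}

\begin{proof}
Let $u_1,\xi_1$ be the gap and the reaction for $\varphi$, and let $u_2,\xi_2$ be those for $\varphi+h$. Then $Aw=\xi_1-\xi_2$ and $w-h=u_2-u_1$, so \eqref{comp} gives
\[
a(w,w-h)=\langle\xi_1,u_2\rangle+\langle\xi_2,u_1\rangle\le0 .
\]
Next, let $e:=(w-\|h\|_{L^\infty(\Omega)})^+$. Since $0\le e\le(w-h)^+\le u_2$, relations \eqref{trunc} and \eqref{face} give $m\|e\|^2\le a(w,e)=\langle\xi_1,e\rangle\le0$. Thus $w\le\|h\|_{L^\infty(\Omega)}$. Exchanging the two obstacles gives the same bound for $-w$.
\end{proof}

\begin{lem}\label{lem:xi}
If $\varphi\in\cU$, then the reaction $\xi$ belongs to $\Ld$.
\end{lem}

\begin{proof}
We have $\xi=F-Au$, where $F:=f-A\varphi$ is in $\Ld$ because the $a_{ij}$ are Lipschitz. Let $0\le v\in\Huz$, $k>0$ and $e:=(v-ku)^+$. By \eqref{trunc},
\[
k\,a(u,e)\le a(v,e)-m\|e\|^2\le\tfrac{M^2}{4m}\|v\|^2 .
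\]
Since $0\le v-e\le ku$ and $0\le e\le v$, relation \eqref{face} gives
\[
0\le-\langle\xi,v\rangle=-\langle\xi,e\rangle=a(u,e)-(F,e)\le\tfrac{M^2}{4mk}\|v\|^2+(|F|,v).
\]
Let $k\to\infty$. Splitting an arbitrary $v\in\Huz$ as $v^+-v^-$, we obtain $|\langle\xi,v\rangle|\le(|F|,|v|)$. Hence $\xi\in\Ld$.
\end{proof}

\subsection{A multiplier for problem $(\mathcal{P})$}

From now on $\varphi^*$ is an optimal solution of \eqref{P}. We set $y^*:=\cT(\varphi^*)$, $u^*:=y^*-\varphi^*$ and $\xi^*:=f-Ay^*$. For $h\in\Huz$ and $t>0$, put
\[
w_t(h):=\frac{\cT(\varphi^*+th)-y^*}{t},\qquad
D(h):=\liminf_{t\downarrow0}\,\big(y^*-z,\,w_t(h)\big).
\]
By \eqref{mono}, each map $w_t$ is $\frac Mm$-Lipschitz on $\Huz$, and $w_t(0)=0$. Therefore $D$ is finite and Lipschitz on $\Huz$, with $D(0)=0$.

\begin{lem}\label{lem:mu}
There is $\mu^*\in\Hm\cap\mathcal{M}(\Omega)$ such that
\begin{align}
\langle\mu^*,h\rangle&=-\nu(\Delta\varphi^*,\Delta h)&&\forall h\in\cU,\label{mudef}\\
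\langle\mu^*,h\rangle&\le D(h)&&\forall h\in\Huz.\label{key}
\end{align}
\end{lem}

\begin{proof}
For $h\in\cU$, expanding the squares in $J$ gives
\[
0\le\frac{J(\varphi^*+th)-J(\varphi^*)}{t}=\big(y^*-z,w_t(h)\big)+\nu(\Delta\varphi^*,\Delta h)+O(t).
\]
Hence $-\nu(\Delta\varphi^*,\Delta h)\le D(h)\le C\|h\|$. The left side is linear in $h$ and $\cU$ is dense in $\Huz$, so it extends to an element $\mu^*$ of $\Hm$. Then \eqref{key} holds by continuity of $D$. For $h\in\mathscr{D}(\Omega)$, applying \eqref{key} and \eqref{sup} to $\pm h$ gives
\[
|\langle\mu^*,h\rangle|\le\|y^*-z\|_{L^1(\Omega)}\|h\|_{L^\infty(\Omega)} .
\]
By the Riesz representation theorem, $\mu^*\in\mathcal{M}(\Omega)$.
\end{proof}

\section{First order necessary optimality conditions for $(\mathcal{P})$}

Define the adjoint state $p^*\in\Huz$ by $A^*p^*=y^*-z-\mu^*$, that is,
\begin{equation}\label{adj}
(y^*-z,v)=a(v,p^*)+\langle\mu^*,v\rangle\qquad\forall v\in\Huz .
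\end{equation}
We now insert three directions into \eqref{key}. The first rescales the gap, and the second rescales the reaction.

\begin{lem}\label{lem:comp}
We have $\langle\mu^*,u^*\rangle=0$ and $\langle\xi^*,p^*\rangle=0$.
\end{lem}

\begin{proof}
Let $r:=A^{-1}\xi^*$. For $|t|\le1$,
\[
\cT(\varphi^*+tu^*)=y^*,\qquad\cT(\varphi^*+tr)=y^*+tr .
\]
Indeed, the corresponding gaps and reactions are $((1-t)u^*,\xi^*)$ and $(u^*,(1-t)\xi^*)$, and both pairs satisfy \eqref{comp}. Thus $D(\pm u^*)=0$ and $D(\pm r)=\pm(y^*-z,r)$. By \eqref{key}, $\langle\mu^*,u^*\rangle=0$ and $\langle\mu^*,r\rangle=(y^*-z,r)$. In view of \eqref{adj}, the last equality reads $0=a(r,p^*)=\langle\xi^*,p^*\rangle$.
\end{proof}

\begin{lem}\label{lem:sign}
We have $\langle\mu^*,p^*\rangle\ge0$.
\end{lem}

\begin{proof}
Let $q:=A^{-1}\mu^*$, $t>0$ and $w:=w_t(q-p^*)$. By \eqref{mono}, $a(w,p^*)\le a(w,q)-a(w,w)$. Hence, by \eqref{adj},
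\begin{align*}
(y^*-z,w)&=a(w,p^*)+a(q,w)\\
&\le a(w,q)+a(q,w)-a(w,w)\\
&=a(q,q)-a(q-w,q-w)\;\le\;a(q,q)=\langle\mu^*,q\rangle .
\end{align*}
Now \eqref{key} gives $\langle\mu^*,q-p^*\rangle\le D(q-p^*)\le\langle\mu^*,q\rangle$, which is the claim.
\end{proof}

We can now state the main result. The labels are those of \cite[Theorem 4.3]{Gh}.

\begin{theo}\label{main}
Assume \eqref{H}. Let $\varphi^*$ be an optimal solution of \eqref{P} and let $y^*=\cT(\varphi^*)$. Then there exist $p^*\in\Huz$, $\xi^*\in\Ld$ with $\xi^*\le0$, and $\mu^*\in\Hm\cap\mathcal{M}(\Omega)$ such that
\begin{gather}
Ay^*+\xi^*=f\ \text{ in }\Omega,\qquad y^*=0\ \text{ on }\partial\Omega,\tag{1.a}\\
A^*p^*+\mu^*=y^*-z\ \text{ in }\Omega,\qquad p^*=0\ \text{ on }\partial\Omega,\tag{2.a}\\
\nu\Delta^2\varphi^*+\mu^*=0\ \text{ in }\Omega,\qquad\Delta\varphi^*=\varphi^*=0\ \text{ on }\partial\Omega,\tag{3.a}\\
\langle\mu^*,y^*-\varphi^*\rangle=0,\tag{4.a}\\
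\langle\xi^*,p^*\rangle=0,\tag{5.a}\\
a^*(p^*,p^*)-(y^*-z,p^*)\le0,\tag{6.a}\\
\langle\mu^*,p^*\rangle\ge0.\tag{7.a}
\end{gather}
Here \textup{(3.a)} is meant in the variational sense \eqref{mudef}. If \eqref{R} holds, then moreover $\Delta\varphi^*\in\Huz$, so that both boundary conditions in \textup{(3.a)} hold in the sense of traces.
\end{theo}

\begin{proof}
Equations (1.a) and (2.a) are the definitions of $\xi^*$ and $p^*$. The properties of $\xi^*$ follow from \eqref{comp} and Lemma \ref{lem:xi}. Lemma \ref{lem:mu} gives the properties of $\mu^*$ and (3.a). Lemmas \ref{lem:comp} and \ref{lem:sign} give (4.a), (5.a) and (7.a). Taking $v=p^*$ in \eqref{adj} turns (7.a) into (6.a).

Finally, let $\theta\in\Huz$ solve $-\nu\Delta\theta=\mu^*$. For $h\in\cU$,
\[
-\nu(\Delta\varphi^*,\Delta h)=\langle\mu^*,h\rangle=\nu(\nabla\theta,\nabla h)=-\nu(\theta,\Delta h).
\]
Under \eqref{R}, $\Delta h$ is an arbitrary element of $\Ld$, so $\Delta\varphi^*=\theta\in\Huz$.
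\end{proof}

\begin{rem}
The proof applies unchanged to local minimizers, and it does not need the restriction $n\le3$ of \cite{Gh}. It also bounds the total variation of $\mu^*$ by $\|y^*-z\|_{L^1(\Omega)}$. When $a$ is symmetric, \eqref{mono} is the well-known firm nonexpansiveness of projections onto convex sets: $w$ lies in the ball with diameter $[0,h]$ for the energy norm. In Lemma \ref{lem:sign}, $q$ is a point of this ball at which $(y^*-z,\cdot)$ is largest.
\end{rem}

\begin{rem}\label{rem:ex}
In \cite{Gh}, (3.a) is printed with $-\nu\Delta^2\varphi^*$, (6.a) is printed with $z-y^*$ in place of $y^*-z$, and \eqref{R} is not listed among the hypotheses. The following examples, which are not used in the proof, show that each point has to be amended. Take $A=-\Delta$ and $\nu=1$.

Suppose that $\Delta(\cU)$ is closed in $\Ld$. For $0\le g\in\Ld$, let $\theta_g\in\Huz$ solve $-\Delta\theta_g=g$. Let $\varphi_g\in\cU$ be such that $\Delta\varphi_g$ is the orthogonal projection of $\theta_g$ onto $\Delta(\cU)$. Then $(\Delta\varphi_g,\Delta h)=-(g,h)$ for all $h\in\cU$, and in particular $\Delta^2\varphi_g=-g$. Choose $f:=-\Delta\varphi_g$ and $z:=\varphi_g-g$, so that $\cT(\varphi_g)=\varphi_g$. For $h\in\cU$ we have $w:=\cT(\varphi_g+h)-\varphi_g\ge h$, and therefore
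\[
J(\varphi_g+h)-J(\varphi_g)\ge(g,w)+(\Delta\varphi_g,\Delta h)=(g,w-h)\ge0 .
\]
Thus $\varphi_g$ is optimal.

\smallskip
\emph{The sign in \textup{(3.a)}.} Let $\Omega$ be a ball, $g=1$ and $\varphi^*=\varphi_g$. The printed sign forces $\mu^*=-g$, and (2.a) then gives $p^*=2\theta_g$. Hence $\langle\mu^*,p^*\rangle=-2a(\theta_g,\theta_g)<0$, contrary to (7.a).

\smallskip
\emph{The sign in \textup{(6.a)}.} Let $\Omega$ be a ball, and take instead $f=0$ and $z=-1$. Every state is superharmonic, hence nonnegative, so $\varphi^*=y^*=0$ is optimal. With either sign in (3.a) we get $\mu^*=0$ and $-\Delta p^*=1$. Hence $a^*(p^*,p^*)-(z-y^*,p^*)=2a(p^*,p^*)>0$.

\smallskip
\emph{The hypothesis \eqref{R}.} Let $\Omega$ be an L-shaped polygon. Then $\Delta(\cU)$ is a proper closed subspace of $\Ld$ \cite[Chapter 4]{Gr}. The linear span of the $\theta_g$ with $g\ge0$ contains $\mathscr{D}(\Omega)$, so $\theta_g\notin\Delta(\cU)$ for some $g\ge0$. For this $g$ we have $\Delta\varphi_g\notin\Huz$, since otherwise $-\Delta(\Delta\varphi_g)=g$ would give $\Delta\varphi_g=\theta_g$. This is the known discrepancy between the hinged plate and the iterated Dirichlet Laplacian at a concave corner \cite{NS}.
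\end{rem}

\section*{Conclusion}

When the obstacle ranges over all of $H^2(\Omega)\cap\Huz$, the complementarity and sign conditions for \eqref{P} follow from the single inequality \eqref{key}, evaluated at $\pm(y^*-\varphi^*)$, $\pm A^{-1}\xi^*$ and $A^{-1}\mu^*-p^*$. These three tests use only the continuity and coercivity of $a$ and the fact that the admissible gaps form a closed convex cone. Truncation is needed only to show that $\xi^*$ is a function and that $\mu^*$ is a measure.

\end{document}
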